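# An $O(\sqrt{\log k})$ Upper Bound for Sub-exponential Lovász–Schrijver SDP Relaxations of Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study polynomially many rounds of the LS+ lift-and-project method, applied to cut problems in undirected graphs with edge capacities.

For Multicut with $k$ terminals, Garg, Vazirani and Yannakakis give an $O(\log k)$ approximation. Agarwal, Charikar, Makarychev and Makarychev show that a semidefinite relaxation with triangle inequalities still has a logarithmic integrality gap.

We prove that, for every fixed $\beta>0$, the gap of the labeling relaxation of Multicut drops to $O(\sqrt{\log k})$ after $O(k^\beta)$ rounds of LS+. This yields a randomized $O(\sqrt{\log k})$ approximation in time $2^{O(k^\beta)}\mathrm{poly}(n)$. The same method gives sub-exponential $O(\sqrt{\log n})$ approximations for correlation clustering on general graphs, and for the minimization version of Unique Games, with a ratio independent of the alphabet.

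## 1 Introduction

The LS+ method of Lovász and Schrijver [LS91] tightens a relaxation of a 0/1 program in rounds, and one can optimize over $r$ rounds in time $n^{O(r)}$. Schoenebeck, Trevisan and Tulsiani [STT06] treat it as a model of computation. They point out that its first few rounds contain the theta function and the Goemans–Williamson and ARV relaxations. They then prove that a gap of $7/6-\varepsilon$ for Vertex Cover survives linearly many rounds, a result later extended to the Lasserre hierarchy [Sch08].

We look at the same model from the other side. Which barriers that stop the first few rounds can be crossed in sub-exponential time?

Multicut is a natural test. Given a graph with edge capacities and a list of pairs among $k$ terminals, we must delete edges of minimum total capacity so as to separate every pair. Region growing gives an $O(\log k)$ approximation [GVY96]. The techniques of Arora, Rao and Vazirani [ARV09] improved the logarithmic ratios of Sparsest Cut and Min UnCut to $O(\sqrt{\log n})$, but the corresponding relaxation of Multicut has gap $\Omega(\log n)$ [ACMM05]. A constant ratio is possible in time $k^{O(k)}\mathrm{poly}(n)$, by guessing the partition of the terminals and approximating Multiway Cut [DJP+94]. In polynomial time every constant ratio is NP-hard, by [CKK+06] and the recent proof of the Unique Games Conjecture [Ope26].

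Arora, Barak and Steurer [ABS15] give sub-exponential algorithms for Unique Games and Multicut, and related guarantees follow from rounding semidefinite hierarchies [BRS11, GS11]. If the optimum loses an $\eta$ fraction of the capacity, the algorithms of [ABS15] lose an $\eta^{\Omega(1)}$ fraction. This gives no useful ratio when $\eta$ is small. Steurer [Ste10] proposed a conjecture about nearly orthogonal vectors that would give a sub-exponential constant-factor approximation for Sparsest Cut, and Ebrahimnejad and Oveis Gharan [EO26] refute it. Manurangsi and Trevisan [MT18] obtain ratio $O(\rho)$ in time $\exp(n/2^{\rho^2})\mathrm{poly}(n)$ for Sparsest Cut, Min UnCut and related problems, where $O(\sqrt{\log n})$ was already available in polynomial time.

To our knowledge, no $o(\log n)$ approximation for Multicut was known even in time $2^{n^{0.99}}$.

### Our Result

We prove that, once $r$ exceeds an absolute constant, $r$ rounds of LS+ applied to the labeling relaxation of Multicut have integrality gap

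$$O\left(\Big(1+\frac{\log k}{\log r}\Big)^{3/2}\sqrt{\log\Big(2+\frac kr\Big)}\right).$$

For $r=k^\beta$ with $\beta$ fixed, this is $O(\sqrt{\log k})$. Only the variables of the terminals need to be lifted, so the resulting algorithm runs in time $2^{O(k^\beta)}\mathrm{poly}(n)$. In particular, it runs in polynomial time when $k$ is polylogarithmic in $n$.

We also obtain ratio $O(\sqrt{\log n})$ in sub-exponential time for three other problems.

- Correlation clustering on general weighted graphs, minimizing disagreements. The previous ratio is $O(\log n)$ [CGW05, DEFI06].
- Minimizing the violated capacity in a unique game with $q$ labels. The previous ratios are $O(\log n)$ [GT06] and $O(\sqrt{\log n\log q})$ [CMM06].
- Cutting a graph into pieces of at most $s$ vertices, where our pieces may have $(1+\varepsilon)s$ vertices. The previous bicriteria ratios are $O(\log n)$ [ENRS99] and $O(\sqrt{\log n\log (n/s)})$ [KNS09].

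Min UnCut is a unique game, so a better ratio for the second problem would improve on the best ratio we know for Min UnCut in time $2^{n^{1-\Omega(1)}}$. We do not improve any polynomial-time ratio for general $k$. Our proof does not extend to directed graphs or to vertex deletion.

In the lower bound of [STT06], the prover survives because conditioning on one vertex affects few others. We play the adversary, force such a position, and show that it implies a cheap decomposition of the graph. The adversary follows the conditioning method of [BRS11, RT12]. The decomposition uses the chaining argument of [ARV09, Lee05] and the heat kernel argument of [ABS15, Ste10]. The new step is the link between these two. We use chaining to produce many small eigenvalues of a graph whose conductances are capacities divided by lengths. In that graph the heat kernel argument no longer loses a square root of the objective value.

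As is customary, running times assume that semidefinite programs and matrix exponentials are computed exactly. The integrality gap bounds do not depend on this convention.

## 2 The Lovász–Schrijver Method

### 2.1 Definitions

An *instance* consists of:

- an undirected graph $G=(V,E)$ on $n$ vertices, with capacities $c_e\ge0$;
- a set $T\subseteq V$ of $k\ge2$ terminals;
- a label set $[q]$, and a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $[q]$ for every edge $uv$;
- a list $\mathcal A$ of functions $A:T\to[0,1]$.

For $S\subseteq V$, write $A(S)=\sum_{t\in S\cap T}A(t)$. A labeling $X:V\to[q]$ is feasible if $A(X^{-1}(a))\le1$ for all $A\in\mathcal A$ and $a\in[q]$. Its cost is the capacity of the edges $uv$ with $X_v\ne\pi_{uv}(X_u)$. We consider two kinds of instances.

In a *partition instance*, $q=k$ and every permutation is the identity. The task is then to partition $V$ into sets $S$ with $A(S)\le1$ for all $A\in\mathcal A$, cutting as little capacity as possible. Here $k$ labels suffice, because a part without terminals can be merged into any other part. Multicut is the case in which $\mathcal A$ consists of the indicator functions of the pairs.

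In a *unique games instance*, $T=V$ and $\mathcal A$ is empty.

We start from the labeling relaxation, in the style of [CKR00, KT02]. It is the cone $K$ of nonnegative vectors $\mathbf y=(y_0,x,z)$ such that

$$\begin{aligned}
\textstyle\sum_a x_{v,a}&=y_0 &&\forall v\in V,\\
\textstyle\frac12\sum_a|x_{u,a}-x_{v,\pi_{uv}(a)}|\le z_{uv}&\le y_0&&\forall uv\in E,\\
\textstyle\sum_tA(t)\,x_{t,a}&\le y_0&&\forall A\in\mathcal A,\ a\in[q].
\end{aligned}$$

The objective is $\mathrm{cost}(\mathbf y)=\sum_ec_ez_e$, subject to $y_0=1$. The differences in the second line sum to zero, so each of them has absolute value at most $z_{uv}$.

**Definition 1 ($N_+$ and $M$ Operators)** *Let $K'\subseteq K$ be a convex cone.*

*A vector $\mathbf y$ is in $N_+(K')$ if there is a symmetric positive semidefinite matrix $Y$, whose row $Y_0$ and whose diagonal both equal $\mathbf y$, such that all $Y_i$ and $Y_0-Y_i$ are in $K'$.*

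*A vector $\mathbf y$ is in $M(K')$ if there are vectors $\mathbf y^{s,a}=(y_0^{s,a},x^{s,a},z^{s,a})\in K'$, for $s\in T$ and $a\in[q]$, such that:*

1. *$\sum_a\mathbf y^{s,a}=\mathbf y$ for every $s$;*
2. *$y_0^{s,a}=x^{s,a}_{s,a}=x_{s,a}$;*
3. *the matrix indexed by $\{0\}\cup(T\times[q])$, with entries $Y_{0,0}=y_0$, $Y_{0,(s,a)}=Y_{(s,a),0}=x_{s,a}$ and $Y_{(s,a),(t,b)}=x^{s,a}_{t,b}$, is symmetric and positive semidefinite.*

*We write $N_+^r$ and $M^r$ for the $r$-fold iterates.*

The first operator is one round of LS+. The second keeps only the rows that belong to terminals. Both map $K'$ into itself, and $N_+$ preserves 0/1 solutions [LS91].

**Lemma 2** *We have $N_+^r(K)\subseteq M^r(K)$. Moreover, $M^r(K)$ is the projection of a semidefinite program of size $(kq)^{O(r)}\mathrm{poly}(n,|\mathcal A|)$.*

PROOF: Let $Y$ witness $\mathbf y\in N_+(K')$, and let $\mathbf y^{s,a}$ be its row indexed by $(s,a)$. Conditions 2 and 3 are immediate. Every row $Y_j$ lies in $K$, so $\sum_aY_{j,(s,a)}=Y_{j,0}$. By symmetry this is condition 1. Thus $N_+(K')\subseteq M(K')$, and the first statement follows by induction because $M$ is monotone.

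Unrolling the definition of $M^r(K)$ gives a tree of depth $r$ and degree $kq$. Each internal node carries a matrix of order $kq+1$. Each leaf carries a copy of $K$, with auxiliary variables for the absolute values. $\square$

### 2.2 The Prover-Adversary Game

We read this tree as a strategy for the prover, in a variant of the game used in [STT06]. A *position* is a vector $\mathbf y\in M^j(K)$ with $y_0=1$. If $j\ge1$, the prover presents vectors $\mathbf y^{s,a}$ as in Definition 1. The adversary chooses $s$ and $a$ with $x_{s,a}>0$, and play continues from $\mathbf y^{s,a}/x_{s,a}\in M^{j-1}(K)$.

We say that the adversary *queries* $s$ if it chooses each $a$ with probability $x_{s,a}$. By condition 1, the expected position after a query equals the current position.

For terminals $s$ and $t$, let

$$P_{st}(a,b):=x^{s,a}_{t,b}.$$

This is a probability distribution on $[q]^2$ with marginals $x_s$ and $x_t$. After a query to $s$ with outcome $a$, the new value of $x_{t,b}$ is $P_{st}(a,b)/x_{s,a}$.

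## 3 Overview of Our Result

Given edge lengths $z_e\ge0$, let $d_z$ be the shortest-path distance. The *Gram matrix* of vectors $\mathbf w_t$ has entries $\mathbf w_s\cdot\mathbf w_t$, and its norm is its largest eigenvalue.

Our main lemma makes no reference to relaxations. It says that nearly orthogonal vectors that vary slowly along the edges force a cheap partition into much smaller pieces.

**Lemma 3 (Main)** *For every $\sigma\in(0,1)$ there is $C_\sigma$ such that the following holds. Let $G$ have capacities $c_e$ and lengths $z_e$, and let $T$ be a set of at most $\kappa$ vertices. Suppose that there are vectors $\mathbf w_t$, $t\in T$, whose Gram matrix has norm at most $B$, with*

$$\sigma\le|\mathbf w_t|\le1,\qquad|\mathbf w_s-\mathbf w_t|^2\le d_z(s,t)\qquad\forall s,t\in T.$$

*Let $m\ge3$ satisfy $32m^6B\le\sigma^2\kappa$. Then in expected polynomial time we can sample a partition of the vertices in which every part contains at most $\kappa/m$ elements of $T$. The expected capacity cut is at most*

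$$C_\sigma\sqrt{\frac{\ln\kappa}{\ln m}}\,\sqrt{\ln(2+B)}\;\sum_ec_ez_e .$$

The adversary can always reach a position that supplies such vectors, for the terminals whose labels are still uncertain.

**Lemma 4** *Let $\mathbf y\in M^r(K)$ with $y_0=1$ and $r\ge1$, and let $U\subseteq V$ contain $\kappa\ge1$ terminals. In time polynomial in the size of the prover's tree, we can find $(1,x',z')\in K$ and vectors $\mathbf w_t$, $t\in T\cap U$, such that:*

1. *$\sum_{e\subseteq U}c_ez'_e\le2\sum_{e\subseteq U}c_ez_e$;*
2. *$1-\max_ax'_{t,a}\le|\mathbf w_t|\le1$;*
3. *$|\mathbf w_s-\mathbf w_t|^2\le4d_{z'}(s,t)$;*
4. *the Gram matrix has norm at most $6\kappa/r$.*

We prove Lemma 4 in Section 4 and Lemma 3 in Section 5. Applying them recursively gives the rounding algorithm.

**Theorem 5** *For every $\varepsilon\in(0,1/2]$ there are $r_0$ and $C$ such that the following holds for all $r\ge r_0$. Every $\mathbf y\in M^r(K)$ with $y_0=1$ can be rounded to*

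- *a partition whose parts $S$ satisfy $A(S)\le1+\varepsilon$ for all $A\in\mathcal A$, in the case of a partition instance, or*
- *a labeling, in the case of a unique games instance,*

*of expected cost at most*

$$C\Big(1+\frac{\ln k}{\ln r}\Big)^{3/2}\sqrt{\ln\Big(2+\frac kr\Big)}\cdot\mathrm{cost}(\mathbf y).$$

*Solving the relaxation and rounding take expected time $(kq)^{O(r)}$ times a polynomial in the input length.*

PROOF: Put $\sigma=\varepsilon/4$, $r_0=(192/\sigma^2)^2$ and $m=r^{1/12}$. Then $m\ge3$ and $192m^6\le\sigma^2r$.

We call the following procedure on $U=V$. If $U$ has no terminals, the procedure outputs $U$ as a part. (For unique games this happens only when $U$ is empty.) Otherwise, let $\kappa=|T\cap U|$ and proceed as follows.

1. Apply Lemma 4 to $U$ and to the *original* solution $\mathbf y$.
2. Pick $\theta$ uniformly in $[1-2\sigma,1-\sigma]$. Output the sets $W_a=\{v\in U:x'_{v,a}>\theta\}$ as parts. For unique games, give label $a$ to the vertices of $W_a$.
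3. Let $U'$ be the rest of $U$. If $U'$ has no terminals, output it as a part. Otherwise apply Lemma 3 to the graph induced on $U'$, with terminals $T\cap U'$, lengths $4z'$ and $B=6\kappa/r$. Call the procedure on each resulting part.

The sets $W_a$ are disjoint because $\theta>1/2$. They satisfy

$$A(W_a)\le\frac1\theta\sum_tA(t)x'_{t,a}\le\frac1{1-\varepsilon/2}\le1+\varepsilon .$$

Lemma 3 applies in step 3. Every terminal of $U'$ has $\max_ax'_{t,a}\le1-\sigma$, so $|\mathbf w_t|\ge\sigma$. Passing to an induced subgraph can only increase distances, and dropping vectors can only decrease the norm of the Gram matrix.

Say that an edge $uv\subseteq U$ is *lost in step 2* if, for some $a$, exactly one of $x'_{u,a}$ and $x'_{v,\pi_{uv}(a)}$ exceeds $\theta$. This has probability at most $2z'_{uv}/\sigma$. If the edge is not lost, then either both ends are in $U'$, or both receive labels that satisfy it. So the final solution pays only for edges that are lost in step 2 or cut in step 3 of some call.

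By Lemmas 3 and 4, the expected payment in the call on $U$ is

$$O_\varepsilon\left(1+\sqrt{\frac{\ln k}{\ln r}}\sqrt{\ln\Big(2+\frac kr\Big)}\right)\sum_{e\subseteq U}c_ez_e .$$

Calls at the same depth act on disjoint sets. A call at depth $j$ has at most $k/m^j$ terminals, so at most $1+12\ln k/\ln r$ depths contribute. Summing over them gives the bound on the cost. The running time follows from Lemma 2. $\square$

**Corollary 6** *Fix $\beta\in(0,1)$ and $\varepsilon\in(0,1/2]$. The constants below may depend on both, and the algorithms are randomized.*

1. *For Multicut, $O(k^\beta)$ rounds of LS+ applied to $K$ have integrality gap $O(\sqrt{\log k})$. There is an $O(\sqrt{\log k})$ approximation running in time $2^{O(k^\beta)}\mathrm{poly}(n)$.*
2. *Weighted correlation clustering, minimizing disagreements, has an $O(\sqrt{\log n})$ approximation running in time $2^{O(n^\beta)}$.*
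3. *The minimum violated capacity of a unique game has an $O(\sqrt{\log n})$ approximation running in time $(nq)^{O(n^\beta)}$.*
4. *Given an integer $s\ge1$, in time $2^{O(n^\beta)}$ we can partition a graph into parts of at most $(1+\varepsilon)s$ vertices. The cost is $O(\sqrt{\log n})$ times that of the best partition into parts of at most $s$ vertices.*

PROOF: Use Theorem 5 with $r=\max(\lceil r_0\rceil,\lceil k^{\beta/2}\rceil)$, and recall that $N_+^r(K)\subseteq M^r(K)$.

In item 1, a part with $A(S)\le3/2$ cannot contain both members of a pair, so the output is a multicut.

For item 2 we use the reduction of [CGW05, DEFI06]. Replace each negative edge $uv$ by a new vertex $v'$, an edge $uv'$ of the same weight, and the pair $\{v',v\}$. This preserves the optimum, and every multicut yields a clustering of no greater cost. There are $O(n^2)$ terminals, so we apply item 1 with $\beta/2$.

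Item 3 is the unique games case of the theorem. For item 4, take $T=V$ and the single function $A\equiv1/s$. $\square$

## 4 The Adversary Strategy

### 4.1 Vectors Associated to a Position

Fix a position, together with the prover's answer. Let $\mathbf b_0$ and $\mathbf b_{t,a}$ be vectors whose Gram matrix is the matrix $Y$ of Definition 1. In sums over labels, we omit labels of probability zero. Following the tensoring idea of [AKK+08, BRS11], define

$$\mathbf u_t:=\sum_a\frac{\mathbf b_{t,a}^{\otimes2}}{\sqrt{x_{t,a}}},\qquad
\mathbf w_t:=\sum_a\frac{(\mathbf b_{t,a}-x_{t,a}\mathbf b_0)^{\otimes2}}{\sqrt{x_{t,a}}}.$$

Then

$$\mathbf u_s\cdot\mathbf u_t=\sum_{a,b}\frac{P_{st}(a,b)^2}{\sqrt{x_{s,a}x_{t,b}}},\qquad
\mathbf w_s\cdot\mathbf w_t=\sum_{a,b}\frac{(P_{st}(a,b)-x_{s,a}x_{t,b})^2}{\sqrt{x_{s,a}x_{t,b}}}.\tag{1}$$

If $Q$ is the orthogonal projection onto $\mathbf b_0^\perp$, then $\mathbf w_t=(Q\otimes Q)\mathbf u_t$.

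**Claim 7** *We have $1-\max_ax_{t,a}\le|\mathbf w_t|\le1$ and $|\mathbf w_s-\mathbf w_t|^2\le4d_z(s,t)$.*

PROOF: The distribution $P_{tt}$ is supported on the diagonal. Hence $|\mathbf u_t|=1$, and so $|\mathbf w_t|\le1$. Keeping only the terms with $a=b$ in (1) gives

$$|\mathbf w_t|^2\ge\sum_ax_{t,a}(1-x_{t,a})^2\ge(1-\max_ax_{t,a})^2 .$$

Now take a path from $s$ to $t$ of length $\ell$, and let $\pi$ be the composition of its permutations. Since $\mathbf y^{s,a}\in K$, following the label $a$ along the path gives

$$x^{s,a}_{t,\pi(a)}\ge x_{s,a}-\sum_{e\text{ on the path}}z^{s,a}_e .$$

Summing over $a$ and using condition 1, we get $\sum_aP_{st}(a,\pi(a))\ge1-\ell$. By Cauchy–Schwarz,

$$\mathbf u_s\cdot\mathbf u_t\ge\frac{\big(\sum_aP_{st}(a,\pi(a))\big)^2}{\sum_a\sqrt{x_{s,a}x_{t,\pi(a)}}}\ge\Big(\sum_aP_{st}(a,\pi(a))\Big)^2\ge1-2\ell .$$

Therefore $|\mathbf w_s-\mathbf w_t|^2\le|\mathbf u_s-\mathbf u_t|^2\le4\ell$. $\square$

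### 4.2 The Choice of Queries

The adversary tracks the potential

$$\Psi(\mathbf y):=\sum_{t\in T\cap U}\sum_bx_{t,b}^{3/2},$$

which lies in $[0,\kappa]$. The exponent is chosen to match (1), and it makes the number of rounds independent of $q$.

**Claim 8** *A query to $s$ increases $\Psi$ by at least $\frac38\sum_{t\in T\cap U}\mathbf w_s\cdot\mathbf w_t$ in expectation.*

PROOF: Fix $t$ and $b$ with $\xi:=x_{t,b}>0$, and let $\xi_a=P_{st}(a,b)/x_{s,a}$ be the value after outcome $a$. Both $\xi$ and $\xi_a$ are at most $\xi/x_{s,a}$. So, between these two values, the second derivative of the function $p\mapsto p^{3/2}$ is at least $\frac34\sqrt{x_{s,a}/\xi}$. The mean of $\xi_a$ is $\xi$, and Taylor's theorem gives

$$\sum_ax_{s,a}\xi_a^{3/2}-\xi^{3/2}\ge\frac38\sum_ax_{s,a}\sqrt{\frac{x_{s,a}}\xi}\,(\xi_a-\xi)^2
=\frac38\sum_a\frac{(P_{st}(a,b)-x_{s,a}\xi)^2}{\sqrt{x_{s,a}\xi}}.$$

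Sum over $t$ and $b$, and compare with (1). $\square$

PROOF OF LEMMA 4: At each position, let $R$ be the largest row sum of the Gram matrix of $(\mathbf w_t)_{t\in T\cap U}$. The adversary queries a terminal that attains it. By Claim 8, the expected values of $R$ at times $0,\dots,r-1$ sum to at most $8\kappa/3$.

Stop at a uniformly random one of these times, and let $(1,x',z')$ be the position reached. Then $\mathbb E R\le8\kappa/(3r)$ and $\mathbb Ez'=z$. A nonnegative random variable exceeds twice its mean with probability strictly less than $1/2$. So some reachable position satisfies item 1 and has $R\le6\kappa/r$. We find it by searching the tree.

By (1), the Gram matrix has nonnegative entries, so its norm is at most $R$. This is item 4. Items 2 and 3 are Claim 7. $\square$

## 5 The Decomposition Algorithm

Throughout this section we work under the hypotheses of Lemma 3, and we write $\mathrm{vol}=\sum_ec_ez_e$. We may assume that $T$ is nonempty, and we delete edges of capacity zero.

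If $\mathrm{vol}=0$, all terminals in a connected component have the same vector. A component then has at most $B/\sigma^2\le\kappa/m$ terminals, and we output the components. Otherwise we add $\mathrm{vol}/\sum_ec_e$ to every length. This doubles $\mathrm{vol}$ and preserves the hypotheses. So from now on all lengths are positive.

### 5.1 Some Intuition

Rounding by Gaussian projections loses a factor of $\sqrt{\log\kappa}$ twice. The first loss is incurred in turning a projection into a Lipschitz function. The second is incurred in thresholding far enough into the tail that the pieces become polynomially smaller. Together they give back the ratio of region growing.

When the vectors are nearly orthogonal, the heat kernel finds small pieces without the second loss. However, it controls sums of squared differences. On the given graph, Cheeger's inequality would turn an average edge length $\eta$ into a cut of relative size $\sqrt\eta$.

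We therefore give edge $e$ the conductance $c_e/z_e$, and define the *energy* of $f:V\to\mathbb R$ as

$$\mathcal E(f):=\sum_{uv\in E}\frac{c_{uv}}{z_{uv}}(f(u)-f(v))^2 .$$

An $L$-Lipschitz function has energy at most $L^2\mathrm{vol}$. Conversely, Cauchy–Schwarz gives $\sum c_{uv}|f(u)-f(v)|\le\sqrt{\mathcal E(f)\,\mathrm{vol}}$. So we can pass to energies and back while staying linear in $\mathrm{vol}$.

It remains to find many nearly orthogonal Lipschitz functions, convert them to functions of small support, and use the latter to cover the terminals. The covering step needs care, since greedy covering would lose another logarithm in the energy.

### 5.2 Lipschitz Functions from Gaussian Projections

Let $S\subseteq T$, let $\mu$ be a probability measure on $S$ with positive weights, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a standard Gaussian vector $\mathbf g$, put $G_s=\mathbf g\cdot\mathbf w_s$. Set

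$$\delta=\frac\sigma8,\qquad b=2+\frac{4B}{\sigma^2},\qquad J=\big\lceil\sqrt{2\ln b}\,\big\rceil,\qquad L=\frac{512J}{\delta^{11}}.$$

The next lemma is a consequence of the chaining argument of [ARV09, Lee05]. We carry out the chaining with expected maxima, as in [BS16]. As in [MT18], the bound depends only on the number of points in a small ball.

**Lemma 9** *There is a random function $F:V\to\mathbb R$, depending on $\mathbf g$, such that $|F(u)-F(v)|\le Lz_{uv}$ on every edge and $\mathbb E\|F-G\|^2\le4\delta^2$.*

PROOF: Write $d=d_z$. First we bound the size of balls. Suppose that $j$ terminals lie within distance $\delta^2$ of a terminal $s$. Each of their vectors has component at least $\sigma-\delta\ge\sigma/2$ in the direction of $\mathbf w_s$. Their sum has squared norm at most $jB$. Hence $(j\sigma/2)^2\le jB$, and $j\le b$.

Put $\rho_0=(\delta^5/16)^2$ and $\Delta=\rho_0/J$. Call an ordered pair $(s,t)$ of points of $S$ *stretched* if $d(s,t)\le\Delta$ and $G_t-G_s>\delta$.

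We build a fractional matching $\omega$ on the stretched pairs. Scan the unordered pairs in a fixed order. If a pair is stretched in one of its orientations, give that orientation as much weight as possible, subject to the total weight at each point $s$ being at most $\mu_s$. Let $\mathrm{out}_s$ and $\mathrm{in}_s$ be the weights leaving and entering $s$, and let $|\omega|$ be the total weight. Replacing $\mathbf g$ by $-\mathbf g$ reverses the orientations and keeps the weights. Thus $\mathbb E[\mathrm{in}_s-\mathrm{out}_s]=0$.

We show that $\eta:=\mathbb E|\omega|$ is small. For $0\le\rho\le\rho_0$, define

$$Z_\rho(s):=\max_{t\in S:\ d(s,t)\le\rho}(G_t-G_s).$$

This is a maximum of at most $b$ centered Gaussians of variance at most $\rho$. So $0\le\mathbb EZ_\rho(s)\le\sqrt{2\rho\ln b}$. It is also a $\sqrt\rho$-Lipschitz function of $\mathbf g$, so its variance is at most $\rho$ by the Gaussian Poincaré inequality.

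We always have $Z_{\rho+\Delta}(s)\ge Z_\rho(s)$. If $(s,t)$ is stretched, we also have $Z_{\rho+\Delta}(s)\ge Z_\rho(t)+\delta$. Use the second bound with weight $\omega(s,t)$, and the first with the remaining weight $\mu_s-\mathrm{out}_s$. This gives

$$\sum_s\mu_sZ_{\rho+\Delta}(s)\ge\sum_s\mu_sZ_\rho(s)+\delta|\omega|+\sum_s(\mathrm{in}_s-\mathrm{out}_s)Z_\rho(s).$$

The factor $\mathrm{in}_s-\mathrm{out}_s$ has mean zero and absolute value at most $\mu_s$. By the variance bound, the last sum has expectation at least $-\sqrt{\rho_0}$. Taking expectations and summing over $\rho=0,\Delta,\dots,(J-1)\Delta$, we obtain

$$J(\delta\eta-\sqrt{\rho_0})\le\sqrt{2\rho_0\ln b}\le J\sqrt{\rho_0}.$$

Hence $\eta\le2\sqrt{\rho_0}/\delta=\delta^4/8$.

Let $D$ be the set of points $s$ at which the matching has weight exactly $\mu_s$. Every stretched pair meets $D$, and $\mu(D)\le2|\omega|$. Let $\bar G$ be $G$ truncated to the interval $[-1/\delta,1/\delta]$, and define

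$$F(v):=\max\Big(-\frac1\delta,\ \max_{t\in S\setminus D}\big(\bar G_t-L\,d(t,v)\big)\Big).$$

This function is $L$-Lipschitz and takes values in $[-1/\delta,1/\delta]$.

For $s\in S\setminus D$ we have $\bar G_s\le F(s)\le\bar G_s+\delta$. The lower bound comes from $t=s$. For the upper bound, if $d(s,t)\le\Delta$ then $(s,t)$ is not stretched. If $d(s,t)>\Delta$, then $L\,d(t,s)>L\Delta=2/\delta$. It follows that

$$\mathbb E\|F-\bar G\|^2\le\delta^2+\frac4{\delta^2}\cdot2\eta\le2\delta^2 .$$

Finally, $|G_s-\bar G_s|\le\delta G_s^2/4$, so $\mathbb E\|G-\bar G\|^2\le3\delta^2/16$. The triangle inequality completes the proof. $\square$

### 5.3 Functions of Small Support

For $h:S\to\mathbb R$, let $\mathcal E_S(h)$ be the least energy of an extension of $h$ to $V$. An optimal extension is found by solving a linear system.

Minimizing over the value at one vertex replaces the star at that vertex by a clique with nonnegative conductances. Repeating this for all vertices outside $S$ shows that

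$$\mathcal E_S(h)=\sum_{\{s,t\}\subseteq S}c'_{st}(h(s)-h(t))^2\qquad\text{with }c'_{st}\ge0 .$$

Let $\mathcal L$ be the self-adjoint operator on $L^2(\mu)$ with $\langle h,\mathcal Lh\rangle=\mathcal E_S(h)$. Put

$$\lambda:=(L/\delta)^2\,\mathrm{vol}=O_\sigma(\ln(2+B))\cdot\mathrm{vol}.$$

**Lemma 10** *If $\mu_s\le\nu$ for every $s$, then $\mathcal L$ has at least $\sigma^2/(2B\nu)$ eigenvalues that are at most $\lambda$, counted with multiplicity.*

PROOF: Let $\Pi$ be the projection onto the corresponding eigenspaces. The function $F$ of Lemma 9 has energy at most $L^2\mathrm{vol}$. So its restriction to $S$ satisfies $\|(I-\Pi)F\|^2\le L^2\mathrm{vol}/\lambda=\delta^2$. By Lemma 9 and the triangle inequality, $\mathbb E\|(I-\Pi)G\|^2\le9\delta^2$. Since $\mathbb E\|G\|^2\ge\sigma^2$, we get

$$\mathbb E\|\Pi G\|^2\ge\sigma^2-9\delta^2\ge\sigma^2/2 .$$

On the other hand, every $h$ with $\|h\|=1$ satisfies

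$$\mathbb E\langle h,G\rangle^2=\Big|\sum_s\mu_sh(s)\mathbf w_s\Big|^2\le B\sum_s\mu_s^2h(s)^2\le B\nu .$$

Summing over an orthonormal basis of the range of $\Pi$ gives $\sigma^2/2\le B\nu\cdot\mathrm{rank}(\Pi)$. $\square$

Many small eigenvalues give a function of small support. This is the heat kernel argument of [ABS15, Ste10], and the Appendix proves the version that we need.

**Lemma 11** *Suppose that $\mathcal L$ has at least $N>1$ eigenvalues that are at most $\lambda$. Then in polynomial time we can find a nonzero $h:S\to\mathbb R$ with*

$$\mu(\mathrm{supp}\,h)\le\frac4{\sqrt N},\qquad\mathcal E_S(h)\le4\lambda\,\frac{\ln\kappa}{\ln N}\,\|h\|^2 .$$

### 5.4 Covering the Terminals

Put $H=\ln m\ge1$ and $\Lambda=\lambda\ln\kappa/\ln m$. We construct functions $f_1,f_2,\dots$ on $V$ by multiplicative weights, in the manner of [GK07].

The *coverage* of a terminal is $\mathrm{cov}(t)=\sum_if_i(t)^2$, summed over the functions constructed so far. A terminal is *active* if $\mathrm{cov}(t)<H$. While more than $\kappa/m$ terminals are active, we do the following.

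- Let $S$ be the set of active terminals, $\Phi=\sum_{t\in S}e^{-\mathrm{cov}(t)}$, and $\mu_t=e^{-\mathrm{cov}(t)}/\Phi$.
- Apply Lemma 11 with $N=16m^4$, and scale $h$ so that $\max_Sh^2=1$.
- Let the next function $f_i$ be the extension of $h$ of least energy.

**Lemma 12** *This procedure is well defined and stops after at most $\kappa\lceil H\rceil$ iterations. Each $f_i$ is nonzero on at most $\kappa/m$ of the terminals that were active when it was chosen. Moreover, $\sum_i\mathcal E(f_i)\le5H\Lambda$.*

PROOF: An active terminal has $1/m<e^{-\mathrm{cov}(t)}\le1$. So at the start of each iteration $\kappa/m^2\le\Phi\le\kappa$, and

$$\frac1{m\kappa}\le\mu_t\le\frac{m^2}\kappa\qquad\forall t\in S .$$

By Lemma 10, the number of eigenvalues at most $\lambda$ is at least $\sigma^2\kappa/(2Bm^2)\ge16m^4$. Thus Lemma 11 applies. The support of $h$ has measure at most $1/m^2$, and hence at most $\kappa/m$ elements. Also $\mathcal E(f_i)\le\Lambda\|h\|^2$, because $\ln N\ge4\ln m$.

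Every iteration adds 1 to the coverage of some active terminal, which bounds the number of iterations.

Since $e^{-p}\le1-p/2$ on $[0,1]$, an iteration multiplies $\Phi$ by at most $\exp(-\|h\|^2/2)$. Terminals that become inactive only decrease $\Phi$ further. Therefore the values $\|h\|^2$ of all iterations but the last sum to at most $2\ln(m^2)=4H$. The last one is at most $1\le H$. $\square$

### 5.5 Putting Everything Together

Let $f_1,\dots,f_I$ be the functions just constructed, and put

$$\phi(v):=(f_1(v),\dots,f_I(v))/\sqrt H .$$

For $\phi\in\mathbb R^I$, define a distribution $p(\phi)$ on $\{1,\dots,I+1\}$ as follows. Let $j$ be the first index with $\phi_1^2+\dots+\phi_j^2>1$, and let $j=I+1$ if there is none. Give mass $\phi_i^2$ to each $i<j$, and give the remaining mass to $j$.

The map $p$ is continuous. Any line segment in $\mathbb R^I$ splits into finitely many intervals on which $j$ is constant. On such an interval,

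$$\|dp\|_1\le4\sum_{i<j}|\phi_i|\,|d\phi_i|\le4\,|d\phi| ,$$

since $\sum_{i<j}\phi_i^2\le1$. Hence $\|p(\phi)-p(\phi')\|_1\le4|\phi-\phi'|$.

Write $p_v=p(\phi(v))$, and round as in [KT02]. Repeatedly pick a uniform index $i$ and a uniform $\theta\in[0,1]$, and put into part $i$ every unassigned vertex $v$ with $p_v(i)>\theta$. At the first step that assigns one of $u$ and $v$, the probability that it does not assign both is

$$\frac{\sum_i|p_u(i)-p_v(i)|}{\sum_i\max(p_u(i),p_v(i))}\le\|p_u-p_v\|_1 .$$

We check the sizes of the parts. A terminal $t$ can enter part $i\le I$ only if $p_t(i)>0$. This requires that $t$ was active when $f_i$ was chosen, and that $f_i(t)\ne0$. By Lemma 12, at most $\kappa/m$ terminals qualify. A terminal can enter part $I+1$ only if it is active at the end, and there are at most $\kappa/m$ of these as well.

By Cauchy–Schwarz and Lemma 12, the expected capacity cut is at most

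$$4\sum_{uv\in E}c_{uv}|\phi(u)-\phi(v)|\le4\sqrt{\mathrm{vol}\cdot\frac1H\sum_i\mathcal E(f_i)}\le4\sqrt{5\Lambda\,\mathrm{vol}}=4\sqrt5\,\frac L\delta\sqrt{\frac{\ln\kappa}{\ln m}}\;\mathrm{vol}.$$

Since $L/\delta=O_\sigma(\sqrt{\ln(2+B)})$, this proves Lemma 3. $\square$

## A Appendix: Proof of Lemma 11

Let $Z(\tau)=\mathrm{tr}\,e^{-\tau\mathcal L}$, and fix $\tau=\ln N/(2\lambda)$. Then $Z(\tau)\ge Ne^{-\tau\lambda}=\sqrt N$, while $Z(0)=|S|\le\kappa$. The function $\ln Z$ is convex, so

$$-\frac{Z'(\tau)}{Z(\tau)}\le\frac{\ln Z(0)-\ln Z(\tau)}\tau\le\frac{2\lambda\ln\kappa}{\ln N}=:\lambda' .$$

For $s\in S$, let $h_s=e^{-\tau\mathcal L/2}(\mathbf 1_s/\mu_s)$. The off-diagonal entries of $\mathcal L$ are nonpositive, so $h_s\ge0$. Since $\mathcal L$ is self-adjoint and annihilates constants, $h_s$ has mean 1 under $\mu$. Computing traces in the orthonormal basis $\mathbf 1_s/\sqrt{\mu_s}$ gives

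$$\sum_s\mu_s\|h_s\|^2=Z(\tau),\qquad\sum_s\mu_s\,\mathcal E_S(h_s)=-Z'(\tau)\le\lambda'Z(\tau).$$

Put $\theta=Z(\tau)/4$ and $h'_s=\max(h_s-\theta,0)$. By Markov's inequality, the support of $h'_s$ has measure at most $1/\theta\le4/\sqrt N$. Truncation does not increase $\mathcal E_S$. Also $(h'_s)^2\ge h_s^2-2\theta h_s$ pointwise, so

$$\sum_s\mu_s\|h'_s\|^2\ge Z(\tau)/2>0 .$$

It follows that $\sum_s\mu_s\big(2\lambda'\|h'_s\|^2-\mathcal E_S(h'_s)\big)\ge0$, and that not all of the $h'_s$ vanish. Hence some nonzero $h'_s$ satisfies $\mathcal E_S(h'_s)\le2\lambda'\|h'_s\|^2$. We find it by trying every $s$. $\square$
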